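\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\var}{\mathsf{var}}

\title{Matching Parameterized Compilation Bounds for Modular Treewidth and Neighborhood Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case size of circuits in decomposable negation normal form (DNNF) for CNF formulas of size $n$ whose incidence graphs have small width. Without complexity assumptions, we prove that this size is
\begin{itemize}
\item $n^{k+1}$, up to polylogarithmic factors, for every fixed modular treewidth $k\ge 2$,
\item between $n^{k-1-o(1)}$ and $O(n^k)$ for every fixed modular pathwidth $k\ge 3$, and between $n^{k-2-o(1)}$ and $O(n^{k+1})$ for every fixed cliquewidth $k\ge 4$, and
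\item $(n/k)^{\Theta(k)}$ for neighborhood diversity $k$, in the whole range $2\le k\le n/2$.
\end{itemize}
This improves Mengel's lower bounds of $n^{\Omega(k)}$ for modular pathwidth and treewidth and of $n^{\Omega(\sqrt k)}$ for neighborhood diversity. It also improves the known upper bound of $n^{3k+O(1)}$ for cliquewidth. The lower bounds hold for all DNNFs, and the upper bounds are attained by deterministic ones.
\end{abstract}

\section{Introduction}

In knowledge compilation, a CNF formula is translated once into a format in which many later queries can be answered quickly. Whether this pays off depends on the size of the translation. Among the standard formats~\cite{DM02}, decomposable negation normal form (DNNF)~\cite{Dar01} is the natural target for lower bounds, since it includes most of the tractable ones. Deterministic DNNF is a natural target for upper bounds, since it also supports model counting.

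The size needed for a formula depends on the structure of its incidence graph. Bova, Capelli, Mengel and Slivovsky~\cite{BCMS15} compile formulas of size $n$ into deterministic DNNFs of size $2^{O(k)}n$ when this graph has treewidth $k$, and of size $n^{O(k)}$ when it has cliquewidth~$k$. Mengel~\cite{Men16} proved that the exponent in the second bound has to grow with $k$, even for more restrictive parameters. He obtained the lower bound $n^{\Omega(k)}$ for modular pathwidth, and hence for modular treewidth, and the lower bound $n^{\Omega(\sqrt k)}$ for neighborhood diversity.

This leaves two gaps. For modular pathwidth and treewidth the exponent is known only up to a constant factor: the construction in~\cite{Men16} gives about $k/6$. For neighborhood diversity, the bounds do not even agree on its order of growth.

We show that for modular treewidth $k\ge 2$ the exponent is exactly $k+1$, and that for neighborhood diversity it is linear in $k$. The following table gives our bounds for fixed $k$, with polylogarithmic factors in the lower bounds left out.
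\begin{center}
\begin{tabular}{lcc}
parameter & lower bound & upper bound\\ \hline
modular treewidth $k\ge 2$ & $n^{k+1}$ & $O(n^{k+1})$\\
modular pathwidth $k\ge 3$ & $n^{k-1}$ & $O(n^{k})$\\
cliquewidth $k\ge 4$ & $n^{k-2}$ & $O(n^{k+1})$\\
neighborhood diversity $k\ge 2$ & $n^{\Omega(k)}$ & $n^{O(k)}$
\end{tabular}
\end{center}
We also let $k$ grow with $n$. For all four parameters and all $2\le k\le n/2$, the worst-case size is $(n/k)^{\Theta(k)}$.

The first three lower bounds come from one random construction. It has $r$ blocks of about $\log n$ variables. At least half of the assignments to the blocks extend to models, and yet no DNNF is much smaller than the list of these assignments. The upper bounds rest on decision trees that all read the variables in the same order. The nodes of these trees serve as the states of a dynamic program, and when two parts of the formula are combined, the state of the whole determines the states of the parts.

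\paragraph{Related work.}
Modular treewidth was introduced by Paulusma, Slivovsky and Szeider~\cite{PSS16}, who showed that model counting takes polynomial time when it is bounded. This was extended to cliquewidth in~\cite{SS13} and to PS-width in~\cite{STV14}. The algorithm of~\cite{STV14} and the circuits of~\cite{BCMS15} are cubic in the PS-width, which gives $n^{3k+O(1)}$ for cliquewidth $k$. Like these works, we record which clauses are expected to be satisfied from outside the current part of the formula. Our decision trees describe the complement of a relation by the branches missing from a prefix tree, an idea familiar from join algorithms~\cite{ANRR16}.

The closest lower bounds concern factorised representations of join queries. Berkholz and Vinall-Smeeth showed that the $r$-cliques of a suitable random graph on $q$ vertices need representations of size $q^r$ up to polylogarithmic factors~\cite{BV23}. They later proved lower bounds with an exponent linear in the treewidth for all queries of bounded arity~\cite{BV25}; see~\cite{SV26} for refinements. In that setting a circuit reads each value of a large domain as a whole, whereas a DNNF may split up the bits that encode it. We start from their clique instance and explain in Section~\ref{sct:attempt} what has to change. The step from our instances to circuit size is the method of thin sets of Gashkov and Sergeev~\cite{GS12}, which Jukna~\cite{Juk15} applied to multilinear Boolean circuits.

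For neighborhood diversity~\cite{Lam12}, we use the known hardness of formulas built from expanders~\cite{BCMS14,Raz14} and, as in~\cite{DKLMM15,Men16}, clauses that contain whole blocks of variables. What we add there is to take the blocks to be the fibres of a lift of a small graph.

\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$ and take logarithms to base $2$. A CNF formula is a nonempty set of nonempty clauses, none of which contains a variable twice. Its \emph{size} is its number of literal occurrences. A partial assignment \emph{satisfies} a clause if it makes one of its literals true. Two partial assignments are \emph{consistent} if they agree wherever both are defined. We write $\tau|_S$ for the restriction of $\tau$ to the variables in $S$.

The \emph{incidence graph} of a formula joins each clause to the variables occurring in it. For a formula of size $n$ it has $n$ edges, at most $2n$ vertices and no isolated vertex. A \emph{module} is a maximal set of vertices with the same open neighborhood.\footnote{In~\cite{Men16}, vertices $u,v$ are merged whenever $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. In an incidence graph this matters only for components that are single edges. It does not affect bounds $k\ge1$ on modular treewidth or pathwidth, and it can lower the neighborhood diversity by a factor of at most two.} It consists only of variables or only of clauses. Two modules are joined by all possible edges or by none. Keeping one vertex of each module gives the \emph{quotient graph}. The \emph{modular treewidth}, \emph{modular pathwidth} and \emph{neighborhood diversity} of the formula are the treewidth, the pathwidth and the number of vertices of the quotient graph.

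A \emph{$k$-expression} builds a graph whose vertices carry labels from a set of size $k$. It starts from single vertices and uses disjoint unions, \emph{relabelings}, which replace one label by another, and \emph{joins}, which add all edges between two different labels. The \emph{cliquewidth} of a formula is the least $k$ such that a $k$-expression builds its incidence graph. Giving each module its own label shows that it is at most the neighborhood diversity. Clearly, modular treewidth is at most modular pathwidth, which is also at most the neighborhood diversity.

A \emph{DNNF} is a circuit of $\land$-gates and $\lor$-gates over literals and constants in which the subcircuits feeding into any $\land$-gate mention pairwise disjoint sets of variables. It is \emph{deterministic} if no assignment satisfies two inputs of the same $\lor$-gate. Its \emph{size} is the number of gates plus the number of wires, which up to a constant factor is the usual wire count.

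A \emph{rectangle} over a variable set $X$ is a set $U\times V=\{u\cup v\mid u\in U, v\in V\}$, where $U\subseteq\{0,1\}^Y$ and $V\subseteq\{0,1\}^{X\setminus Y}$ for some $Y\subseteq X$. We call $U$ and $V$ its \emph{sides}. It is \emph{balanced} if $|X|/3\le|Y|\le 2|X|/3$. A set $M\subseteq\{0,1\}^X$ is \emph{$K$-thin} if every rectangle contained in $M$, for any choice of $Y$, has a side with at most $K$ elements.

\section{The Main Results and the Tools for their Proofs}\label{sct:statement}

Our first theorem gives one family of formulas that is hard for three parameters.

\begin{theorem}\label{thm:lower}
There is a constant $c$ such that for all integers $r\ge 2$ and $n\ge 2$ there is a CNF formula $F$ of size at most $n$, modular treewidth at most $\max(r-1,2)$, modular pathwidth at most $r+1$ and cliquewidth at most $r+2$ for which every equivalent DNNF has size at least
\[
\left(\frac{n}{c\,r^{10}\log^7 n}\right)^{r}.
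\]
More generally, if a DNNF on the variables of $F$ accepts only models of $F$, and accepts at least an $\varepsilon$-fraction of them, then its size is at least $\varepsilon$ times this bound.
\end{theorem}

The second theorem gives the upper bounds. The constants hidden in it, and in the theorem after it, are absolute.

\begin{theorem}\label{thm:upper}
Let $k\ge 1$. A CNF formula of size $n$ has an equivalent deterministic DNNF of size
\begin{enumerate}
\item[(a)] $O(kn(1+2n/k)^k)$ if its modular treewidth is at most $k$,
\item[(b)] $O(2^kn(n+1)^{k-1})$ if its modular pathwidth is at most $k$, and
\item[(c)] $O(n(1+4n/k)^k)$ if its cliquewidth is at most $k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nd}
For all integers $k,n$ with $2\le k\le n/2$ there is a CNF formula of size at most $n$ and neighborhood diversity at most $k$ for which every equivalent DNNF has size $(n/k)^{\Omega(k)}$.
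\end{theorem}

The first three rows of the table in the introduction follow from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with $r=k+1$, $r=k-1$ and $r=k-2$. We single out the two cases in which the bounds match.

\begin{corollary}\label{cor:tight}
The following hold for the worst-case size both of DNNFs and of deterministic DNNFs for CNF formulas of size at most $n$.
\begin{enumerate}
\item[(a)] For fixed $k\ge2$ and modular treewidth at most $k$, it is $\Omega((n/\log^7n)^{k+1})$ and $O(n^{k+1})$.
\item[(b)] For $2\le k\le n/2$ and any one of the four parameters bounded by $k$, it is $(n/k)^{\Theta(k)}$.
\end{enumerate}
\end{corollary}

We use two known ways of bounding DNNF size from below. The first is the standard one, and it suffices for Theorem~\ref{thm:nd}.

\begin{theorem}[\cite{BCMS16}]\label{thm:cover}
The set of models of a DNNF of size $s$ on at least two variables is a union of $O(s)$ balanced rectangles.
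\end{theorem}

Every subset of $\{0,1\}^d$ is a union of $2^{\lceil d/3\rceil}$ balanced rectangles when $d\ge2$. For Theorem~\ref{thm:lower} we need a lower bound close to $2^d$, and so we use thin sets instead. The next statement is the bound of Gashkov and Sergeev in the language of DNNFs. Appendix~\ref{app:thin} contains a proof.

\begin{theorem}[after \cite{GS12,Juk15}]\label{thm:thin}
There is a constant $c_0\ge1$ with the following property. If $d,K\ge1$ and the set $M\subseteq\{0,1\}^d$ of models of a DNNF of size $s$ is $K$-thin, then $|M|\le c_0\,d\,s\,K^3$.
\end{theorem}

Finally, we need the Ramanujan graphs of Marcus, Spielman and Srivastava. Of a \emph{2-lift} $G'$ of a graph $G$ we use only that there is a two-to-one map from $V(G')$ onto $V(G)$ that takes edges to edges.

\begin{theorem}[\cite{MSS15}]\label{thm:mss}
There are $3$-regular graphs $G_0=K_{3,3},G_1,G_2,\ldots$ such that, for every $i$, the graph $G_{i+1}$ is a 2-lift of $G_i$ and the second largest adjacency eigenvalue of $G_i$ is at most $2\sqrt2$.
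\end{theorem}

\section{Accepting Hard Sets by CNF Formulas}

This section constructs the formulas for both lower bounds. In the first three subsections we fix $r\ge2$ and $\ell\ge1$ and split a set $X$ of $r\ell$ variables into blocks $X_1,\ldots,X_r$ of size $\ell$. With $\Sigma:=\{0,1\}^\ell$, an assignment to $X$ is then a tuple $(a_1,\ldots,a_r)\in\Sigma^r$.

\subsection{A first attempt}\label{sct:attempt}

Following~\cite{BV23}, one could choose a random graph on $\Sigma$ and accept the tuples that form cliques. Listing the non-edges as clauses takes about $|\Sigma|^2$ clauses for each pair of blocks. As there are only $|\Sigma|^r$ assignments, this cannot give an exponent above $r/2$.

We therefore need a relation that can be checked with little more than $|\Sigma|$ clauses. A product set $A\times B$ can be forbidden at this cost, using one extra variable that records membership in~$A$. We will forbid only polynomially many product sets in $r$ and $\ell$. It turns out that this is enough to destroy all large rectangles, including those whose partition cuts through the blocks.

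\subsection{Constructing a thin set}

Set $t:=64r^2\ell$ and $m:=16\ell t=1024r^2\ell^2$. Choose random sets $A_h,B_h\subseteq\Sigma$ for $h\in[m]$ by including each element with probability $1/t$. Choose one more set $\Gamma\subseteq\Sigma$ by including each element with probability $1/(8r)$. All choices are independent. Put $(A_{m+1},B_{m+1}):=(\Gamma,\Sigma)$ and $(A_{m+2},B_{m+2}):=(\Sigma,\Gamma)$, and let
\begin{equation}\label{eq:M}
M:=\{(a_1,\ldots,a_r)\in\Sigma^r\mid (a_i,a_j)\notin A_h\times B_h\text{ for all }i<j\text{ and }h\in[m+2]\}.
\end{equation}
The last two product sets exclude exactly the tuples with an entry in $\Gamma$.

Call a rectangle a \emph{grid} if both its sides have exactly $t$ elements. A grid in $\{0,1\}^{2\ell}=\Sigma\times\Sigma$, with respect to any partition of the $2\ell$ bits, is a set of $t^2$ pairs $(a,b)$. Call it \emph{spread} if each element of $\Sigma$ is the first entry of at most $t$ of these pairs and the second entry of at most $t$ of them.

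\begin{claim}\label{clm:random}
With positive probability, all of the following hold:
\begin{enumerate}
\item[(i)] $|M|\ge 2^{r\ell-1}$;
\item[(ii)] every grid in $\Sigma$ meets $\Gamma$;
\item[(iii)] every spread grid in $\Sigma\times\Sigma$ meets $A_h\times B_h$ for some $h\in[m]$.
\end{enumerate}
\end{claim}
\begin{proof}
A fixed tuple lies outside $M$ with probability at most
\[
\frac{r}{8r}+\binom r2\frac m{t^2}\le\frac18+\frac18=\frac14 .
\]
By Markov's inequality, (i) fails with probability at most $1/2$.

A grid in $\{0,1\}^d$ is given by a partition of the bits and $t$ assignments to each part. So there are at most $2^{d(t+1)}$ grids, which for $d\le2\ell$ is at most $2^{4\ell t}$. A fixed grid in $\Sigma$ misses $\Gamma$ with probability at most $e^{-t^2/(8r)}\le e^{-4\ell t}$.

Now fix a spread grid $E$ and an index $h\in[m]$, and let $\xi:=|E\cap(A_h\times B_h)|$. Then $\mathbb E[\xi]=1$. Among the ordered pairs of elements of $E$, there are $t^2$ in which the two elements are equal, at most $2t^3$ in which they agree in exactly one entry, and at most $t^4$ in which they agree in neither. Hence
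\[
\mathbb E[\xi^2]\le t^2\cdot t^{-2}+2t^3\cdot t^{-3}+t^4\cdot t^{-4}=4 .
\]
By the Cauchy--Schwarz inequality, $\Pr[\xi>0]\ge\mathbb E[\xi]^2/\mathbb E[\xi^2]\ge1/4$. So $E$ misses all $m$ product sets with probability at most $e^{-m/4}=e^{-4\ell t}$.

The total probability of failure is at most $1/2+2(2/e)^{4\ell t}<1$.
\end{proof}

From now on we fix sets for which (i)--(iii) hold.

\begin{claim}\label{clm:thin}
The set $M$ is $t^r$-thin.
\end{claim}
\begin{proof}
Suppose that $U\times V\subseteq M$ with $|U|,|V|>t^r$. An element of $U$ is determined by its restrictions to the $r$ blocks. So there are a block $X_i$ and elements $u_1,\ldots,u_t\in U$ whose restrictions to $X_i$ are pairwise different. In the same way we find a block $X_j$ and $v_1,\ldots,v_t\in V$ whose restrictions to $X_j$ are pairwise different. Exchanging $U$ and $V$ if necessary, we may assume $i\le j$. All assignments $u_\alpha\cup v_\beta$ with $\alpha,\beta\in[t]$ lie in $M$.

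If $i=j$, their restrictions to $X_i$ form a grid in $\Sigma$. By (ii), one of them lies in $\Gamma$, contradicting~\eqref{eq:M}.

If $i<j$, their restrictions to $X_i\cup X_j$ form a grid in $\Sigma\times\Sigma$. The first entry of a pair in this grid determines $\alpha$, and the second entry determines $\beta$. So the grid is spread. By (iii) it meets some $A_h\times B_h$, again contradicting~\eqref{eq:M}.
\end{proof}

\subsection{Bounding modular treewidth, modular pathwidth and cliquewidth}

For $a\in\Sigma$, let $(X_i\ne a)$ denote the clause on all variables of $X_i$ that is falsified only by $a$. For all $i<j$ and $h\in[m+2]$, introduce a variable $y_{ijh}$ and the clause sets
\begin{align*}
P_{ijh}&:=\{(X_i\ne a)\lor y_{ijh}\mid a\in A_h\}\cup\{(X_i\ne a)\lor\neg y_{ijh}\mid a\in\Sigma\setminus A_h\},\\
Q_{ijh}&:=\{(X_j\ne b)\lor\neg y_{ijh}\mid b\in B_h\}.
\end{align*}
Let $F$ consist of all these clauses. The set $P_{ijh}$ says that $y_{ijh}$ is true exactly if $a_i\in A_h$. The set $Q_{ijh}$ says that in this case $a_j\notin B_h$. So each tuple in $M$ has exactly one extension to a model of $F$, and the other tuples have none. The size of $F$ is at most
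\[
\binom r2(m+2)\cdot 2\cdot2^\ell(\ell+1)\le 2^{12}r^4\ell^32^\ell .
\]

\begin{claim}\label{clm:width}
The formula $F$ has modular treewidth at most $\max(r-1,2)$, modular pathwidth at most $r+1$ and cliquewidth at most $r+2$.
\end{claim}
\begin{proof}
Each of the sets $X_i$, $P_{ijh}$ and $Q_{ijh}$ is contained in a module. So the quotient graph is isomorphic to a subgraph of the graph that has vertices $X_1,\ldots,X_r$ and, for each triple $(i,j,h)$, a path
\[
X_i,\ P_{ijh},\ y_{ijh},\ Q_{ijh},\ X_j
\]
with three inner vertices of its own. We drop the indices of the inner vertices.

For a tree decomposition, take the central bag $\mathcal X:=\{X_1,\ldots,X_r\}$. For each triple, attach to it the path of bags $\{X_i,X_j,P\}$, $\{X_j,P,y\}$, $\{X_j,y,Q\}$. For a path decomposition, list the two bags $\mathcal X\cup\{P,y\}$ and $\mathcal X\cup\{y,Q\}$ for one triple after the other.

For cliquewidth we use the labels $0,\ldots,r+1$. Separately for each triple, create $y$ with label~$0$, the clauses of $P$ with label $i$ and the clauses of $Q$ with label $j$, and join label $0$ to labels $i$ and~$j$. Take the disjoint union of all these graphs. Now label $i$ is carried exactly by the clauses that contain $X_i$. For $i=1,\ldots,r$ in turn, add the variables of $X_i$ with label $r+1$, join labels $r+1$ and $i$, and relabel $r+1$ to $0$.
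\end{proof}

The following lemma records what we have built.

\begin{lemma}\label{lem:encodethin}
For all $r\ge2$ and $\ell\ge1$ there are a CNF formula $F$ and a set $X$ of $r\ell$ of its variables such that
\begin{itemize}
\item restriction to $X$ maps the models of $F$ bijectively onto a $(64r^2\ell)^r$-thin set with at least $2^{r\ell-1}$ elements,
\item $F$ has size at most $2^{12}r^4\ell^32^\ell$, and
\item $F$ obeys the three width bounds of Claim~\ref{clm:width}.
\end{itemize}
\end{lemma}

\subsection{Bounding neighborhood diversity}

The formula above has too many modules for Theorem~\ref{thm:nd}, so here we use a different construction. Fix $i,j\ge0$ and let $\ell:=2^j$. The graph $G:=G_{i+j}$ from Theorem~\ref{thm:mss} has $d:=6\cdot2^i\ell$ vertices. We take them as variables and will accept exactly the independent sets of $G$.

Composing $j$ lifts gives an $\ell$-to-one map from $V(G)$ onto $V(G_i)$ that takes edges to edges. Let $X_u$ be the preimage of $u\in V(G_i)$. For each edge $uv$ of $G_i$, consider the assignments to $X_u\cup X_v$ that set both ends of some edge of $G$ to $1$. Forbid each of them by a clause on all $2\ell$ variables of $X_u\cup X_v$. Every edge of $G$ lies over an edge of $G_i$, so the models of the resulting formula are the independent sets of $G$.

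All variables in one set $X_u$ have the same neighborhood, and so do all clauses made for one edge $uv$. As $G_i$ has $6\cdot2^i$ vertices and $9\cdot2^i$ edges, the neighborhood diversity is at most $15\cdot2^i$. The size is at most $9\cdot2^i\cdot2\ell\cdot4^\ell\le9\cdot2^i\cdot8^\ell$.

The next claim is a version of the argument in~\cite{BCMS14,Raz14}.

\begin{claim}
A balanced rectangle of independent sets of $G$ contains at most an $(8/9)^{d/81}$-fraction of all independent sets of $G$.
\end{claim}
\begin{proof}
Let $(Y,V(G)\setminus Y)$ be the partition of the rectangle. By the eigenvalue bound on cuts, the number of edges between the two parts is at least
\[
(3-2\sqrt2)\,\frac{|Y|(d-|Y|)}{d}\ge(3-2\sqrt2)\,\frac{2d}9\ge\frac d{27}.
\]
Each of these edges has an end that is $0$ throughout the rectangle, since otherwise we could combine an element of each side to set both ends to $1$. As $G$ is $3$-regular, at least $d/81$ vertices are $0$ throughout the rectangle.

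It remains to show that at most an $(8/9)^{|Z|}$-fraction of the independent sets avoid a given vertex set $Z$. Consider the independent sets that avoid $Z$, and a vertex $v\notin Z$. The map $I\mapsto(I\setminus N(v))\cup\{v\}$ sends those without $v$ to those with $v$, and it is at most $8$-to-one. So at most $8/9$ of them also avoid $v$. The bound follows by induction on $|Z|$.
\end{proof}

We again record the outcome.

\begin{lemma}\label{lem:encodelift}
For every $i\ge0$ and every power of two $\ell\ge1$ there is a satisfiable CNF formula $F$ on $d=6\cdot2^i\ell$ variables such that
\begin{itemize}
\item every balanced rectangle of models of $F$ contains at most an $(8/9)^{d/81}$-fraction of the models,
\item $F$ has size at most $9\cdot2^i\cdot8^\ell$, and
\item $F$ has neighborhood diversity at most $15\cdot2^i$.
\end{itemize}
\end{lemma}

\section{Compiling with Prefix Trees}\label{sct:upper}

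This section proves Theorem~\ref{thm:upper}. Let $F$ be a CNF formula of size $n$. For a set $L$ of vertices of its incidence graph, let $\deg(L)$ be the sum of their degrees. These numbers add up to at most $2n$ over disjoint sets. So for any $\gamma>0$ and any family of at most $k$ disjoint sets $L_i$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\prod_i\bigl(1+\gamma\deg(L_i)\bigr)\le(1+2\gamma n/k)^k .
\end{equation}

\subsection{Prefix trees}

Fix a linear order on the variables. A \emph{biclique} is a pair $(S,Q)$ of a set $S$ of variables and a set $Q$ of clauses such that every variable of $S$ occurs in every clause of $Q$. Either set may be empty. The \emph{prefix tree} $T(S,Q)$ is the decision tree that reads the variables of $S$ in order and stops as soon as all clauses of $Q$ are satisfied or all of $S$ has been read. We identify each node with the partial assignment that leads to it.

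\begin{lemma}\label{lem:tree}
Let $(S,Q)$ be a biclique.
\begin{enumerate}
\item[(a)] The tree $T(S,Q)$ has at most $|S||Q|+1$ leaves and at most $2|S||Q|+1$ nodes, where $|S||Q|\le\min(\deg(S),\deg(Q))$.
\item[(b)] If $(S',Q')$ is a biclique with $S'\subseteq S$ and $Q'\supseteq Q$, then $\tau|_{S'}$ is a node of $T(S',Q')$ for every node $\tau$ of $T(S,Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every inner node has depth less than $|S|$ and fails to satisfy some clause of $Q$. For a given depth and a given clause there is at most one such node. So there are at most $|S||Q|$ inner nodes, which gives (a).

For a nonempty partial assignment $\tau$, let $\tau^-$ be $\tau$ without its last variable. A nonempty assignment $\tau$ to an initial segment of $S$ is a node of $T(S,Q)$ exactly if $\tau^-$ fails to satisfy some clause of $Q$. Let $\tau$ be a node and $\rho:=\tau|_{S'}$. If $\rho$ is empty, it is the root. Otherwise it assigns an initial segment of $S'$, and $\rho^-$ is a restriction of $\tau^-$. So $\rho^-$ also fails to satisfy a clause of $Q\subseteq Q'$. This gives (b).
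\end{proof}

\subsection{Modular treewidth}\label{sct:uppertw}

Let $H$ be the quotient graph of $F$. We give each module $v$ a tree $T_v$ and a set $\Lambda_v$ of leaves of this tree. For a module $S$ of variables, $T_S:=T(S,N(S))$ and $\Lambda_S$ contains all leaves. For a module $Q$ of clauses, $T_Q:=T(N(Q),Q)$ and $\Lambda_Q$ contains the leaves that satisfy all of $Q$. By Lemma~\ref{lem:tree}(a), we have $|\Lambda_v|\le\deg(v)+1\le n+1$, and the trees have $O(n)$ nodes in total.

If $S$ and $Q$ are adjacent, then by Lemma~\ref{lem:tree}(b) every leaf of $T_Q$ restricts to a node of $T_S$. This has the following consequence.
\begin{itemize}
\item[$(*)$] A leaf $\sigma$ of $T_S$ is consistent with a leaf $\tau$ of $T_Q$ if and only if $\sigma$ extends $\tau|_S$.
\end{itemize}

A \emph{selection} picks a leaf $\sigma_v\in\Lambda_v$ for every module $v$ such that the leaves of adjacent modules are consistent.

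\begin{claim}\label{clm:selection}
An assignment $a$ is a model of $F$ if and only if there is a selection such that $a$ extends $\sigma_S$ for every variable module $S$.
\end{claim}
\begin{proof}
If $a$ is a model, pick in every tree the leaf that $a$ reaches. The leaf in $T_Q$ satisfies all of $Q$ or assigns all of $N(Q)$, and in the latter case it satisfies $Q$ because $a$ does. So we get a selection.

Conversely, take such a selection and a clause module $Q$. By $(*)$, the assignment $a$ extends $\sigma_Q|_S$ for every module $S$ adjacent to $Q$. These modules partition $N(Q)$. So $a$ extends $\sigma_Q$ and satisfies $Q$.
\end{proof}

Now let $H$ have treewidth at most $k$. Take a rooted tree decomposition of width at most $k$ in which the root bag has one element and no two vertices have the same topmost bag. Ordering the modules like their topmost bags gives a rooted tree on $V(H)$ in which every edge of $H$ joins a module to one of its ancestors. Let $\partial v$ be the set of proper ancestors of $v$ that have a neighbor in the subtree rooted at $v$. All of them lie in the topmost bag of $v$, so $|\partial v|\le k$. For a child $u$ of $v$ we have $\partial u\subseteq\partial v\cup\{v\}$.

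For $\sigma\in\Lambda_v$, let $\langle\sigma\rangle$ be the conjunction of the literals made true by $\sigma$ if $v$ is a variable module, and the constant $1$ otherwise. For every $\alpha\in\prod_{w\in\partial v}\Lambda_w$, say that a leaf of $T_v$ \emph{fits} $\alpha$ if it is consistent with $\alpha_w$ for all neighbors $w\in\partial v$ of $v$. Define
\begin{equation}\label{eq:gate}
g_v(\alpha):=\bigvee_{\sigma\in\Lambda_v\text{ fitting }\alpha}\Bigl(\langle\sigma\rangle\land\bigwedge_{u\text{ child of }v}g_u\bigl((\alpha,\sigma)|_{\partial u}\bigr)\Bigr).
\end{equation}
By induction, $g_v(\alpha)$ accepts an assignment $a$ exactly if $\alpha$ can be extended by leaves $\sigma_u\in\Lambda_u$ for all $u$ in the subtree of $v$ so that two conditions hold. The leaves are consistent along every edge of $H$ with an end in this subtree, and $a$ extends $\sigma_S$ for every variable module $S$ in it. By Claim~\ref{clm:selection}, the gate of the root computes $F$. The circuit is a DNNF because $g_v(\alpha)$ mentions only variables from the subtree of $v$.

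\begin{claim}\label{clm:det}
The disjuncts in~\eqref{eq:gate} are mutually exclusive.
\end{claim}
\begin{proof}
Two different leaves $\sigma,\sigma'$ fitting $\alpha$ give different values to some variable $x$. If $v$ is a variable module, then $\langle\sigma\rangle$ and $\langle\sigma'\rangle$ exclude each other. Otherwise the module $S$ of $x$ is adjacent to $v$. It is not an ancestor of $v$, because then $\alpha_S$ would extend both $\sigma|_S$ and $\sigma'|_S$ by~$(*)$. So $S$ lies in the subtree of $v$. By $(*)$, every assignment accepted by the disjunct for $\sigma$ extends $\sigma|_S$, and likewise for $\sigma'$. No assignment does both.
\end{proof}

We turn to the size. Let $W:=(1+2n/k)^k$. By~\eqref{eq:amgm}, there are at most $W$ ways to choose leaves for a given set of at most $k$ modules. So there are $O(nW)$ gates $g_v(\alpha)$ and $O(nW)$ disjuncts in total. All conjunctions $\langle\sigma\rangle$ together need $O(n)$ gates and wires, since we can extend them one literal at a time along the trees $T_S$.

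A module may have many children, so we must share the inner conjunctions. As $|\partial v\cup\{v\}|\le k+1$ and $|\partial u|\le k$, we can divide the children $u$ of $v$ into at most $k+1$ groups such that the sets $\partial u$ within a group have a union of size at most $k$. For each group and each choice of leaves on that union, we compute the conjunction over the group once. This takes at most $W$ wires per child. Each disjunct in~\eqref{eq:gate} then has at most $k+2$ inputs. The total size is $O(knW)$, which proves Theorem~\ref{thm:upper}(a).

\subsection{Modular pathwidth}

If $H$ has pathwidth at most $k$, its vertices have an order $v_1,\ldots,v_p$ such that, for every $i$, at most $k$ of $v_1,\ldots,v_{i-1}$ have a neighbor among $v_i,\ldots,v_p$~\cite{Kin92}. So in Section~\ref{sct:uppertw} we can take the rooted tree to be the path $v_1,\ldots,v_p$ with root $v_1$. Write $\partial_i$ and $g_i$ for $\partial v_i$ and $g_{v_i}$, and set $\partial_{p+1}:=\emptyset$ and $g_{p+1}:=1$. We choose the variable order so that variables of earlier modules come first. This lets us share the disjunctions as well.

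\begin{claim}
The leaves of $T_{v_i}$ that fit a given $\alpha$, if there are any, are exactly the leaves below some node $\nu(\alpha)$.
\end{claim}
\begin{proof}
If $v_i$ is a variable module $S$, then by $(*)$ a leaf fits $\alpha$ exactly if it lies below the node $\alpha_Q|_S$ for every earlier neighbor $Q$. If there is such a leaf, these nodes lie on one branch. We take the lowest of them, or the root if there are none.

If $v_i$ is a clause module $Q$, the earlier neighbors $S$ of $Q$ together form an initial segment of $N(Q)$. Extend their leaves $\alpha_S$ arbitrarily to an assignment $b$ of this segment. By $(*)$, a leaf of $T_Q$ fits $\alpha$ exactly if it is consistent with $b$. We follow $b$ from the root as far as possible and take the node at which we stop.
\end{proof}

Suppose first that $v_i\in\partial_{i+1}$. For each choice $\beta$ of leaves on the at most $k-1$ modules of $\partial_{i+1}\setminus\{v_i\}$ and each node $\nu$ of $T_{v_i}$, we compute
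\[
\bigvee_{\sigma\in\Lambda_{v_i}\text{ below }\nu}\langle\sigma\rangle\land g_{i+1}(\beta,\sigma).
\]
Working upwards in $T_{v_i}$, this takes a constant number of gates and wires for each pair $(\beta,\nu)$. By the claim, each $g_i(\alpha)$ is one of these gates or the constant $0$. Over all such $i$, the cost is $O(n(n+1)^{k-1})$.

Suppose now that $v_i\notin\partial_{i+1}$. Then the factor $g_{i+1}$ in~\eqref{eq:gate} does not depend on $\sigma$, and we move it out of the disjunction. The remaining disjunctions of the $\langle\sigma\rangle$ are computed upwards in $T_{v_i}$, at a total cost of $O(n)$. In addition, we need one binary $\land$-gate for each $\alpha$. To count these gates, note that all neighbors of $v_i$ lie in $\partial_i$, so $\partial_i$ is nonempty. Let $v_j$ be its last element. There are at most $|\Lambda_{v_j}|(n+1)^{k-1}$ choices of $\alpha$, and we charge them to $v_j$. We have $\partial_i\subseteq\partial_{j+1}$, so the neighborhood of $v_i$ is a subset of $\partial_{j+1}$. Different modules have different neighborhoods, and therefore $v_j$ is charged for at most $2^k$ indices $i$. Over all such $i$, the cost is $O(2^kn(n+1)^{k-1})$.

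Finally, delete the gates that do not lead to the output. A remaining $\lor$-gate from the first case combines two disjoint sets of disjuncts of one disjunction~\eqref{eq:gate}, so its inputs are exclusive by Claim~\ref{clm:det}. In the second case, the $\langle\sigma\rangle$ are exclusive if $v_i$ is a variable module. If $v_i$ is a clause module, then all its neighbors come earlier, so $\nu(\alpha)$ is a leaf and no $\lor$-gate remains. Thus the circuit is deterministic, which proves Theorem~\ref{thm:upper}(b).

\subsection{Cliquewidth}

Take a $k$-expression for the incidence graph and delete all joins that add no new edge. It then has at most $2n$ leaves, $2n$ unions and $n$ joins. Let $G_z$ be the labeled graph built at a node $z$ of the expression. For a clause $C$ in $G_z$, let $C_z$ be the subclause on the variables adjacent to $C$ in $G_z$. An empty subclause is false.

A \emph{class} at $z$ is a nonempty set $L$ consisting of all vertices of $G_z$ with some given label. Its vertices share a label at all nodes above $z$. Let $R_z(L)$ be the set of vertices that are joined to $L$ by joins strictly above $z$. If $R_z(L)\ne\emptyset$, then $L$ and $R_z(L)$ are the two sides of a biclique.

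A \emph{state} at $z$ is a pair $(\tau,E)$ of a partial assignment $\tau$ to the variables of $G_z$ and a set $E$ of clauses of $G_z$. For each class $L$, with $R:=R_z(L)$, we require the following.
\begin{itemize}
\item If $R=\emptyset$, then $\tau$ assigns no variable of $L$, and $E$ contains all clauses of $L$.
\item If $R\ne\emptyset$ and $L$ consists of variables, then $\tau|_L$ is a node of $T(L,R)$.
\item If $R\ne\emptyset$ and $L$ consists of clauses, then $E\cap L$ is empty or is a maximal set of clauses of $L$ that have the same literals on $R$.
\end{itemize}
Each class $L$ allows at most $1+2\deg(L)$ choices. So by~\eqref{eq:amgm} there are at most $(1+4n/k)^k$ states at $z$. For each of them we build a gate $g_z(\tau,E)$ that mentions only variables of $G_z$ and accepts exactly the assignments that extend $\tau$ and satisfy $C_z$ for all $C\in E$. At the root, the only state is $(\emptyset,F)$, and its gate computes $F$.

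At a leaf of the expression, each required gate is a literal or a constant.

Suppose that $z$ is a union or a relabeling. Every class $L'$ at a child $z'$ of $z$ is contained in a class $L$ at $z$, and $R_{z'}(L')=R_z(L)$. So a state at $z$ restricts to a state at $z'$. For classes of variables this is Lemma~\ref{lem:tree}(b), and for the other classes it is immediate. At a relabeling we reuse the gate $g_{z'}(\tau,E)$. At a union, $g_z(\tau,E)$ is the conjunction of the gates for the two restricted states, which mention disjoint sets of variables.

Suppose finally that $z$, with child $z'$, joins a class $P$ of variables to a class $Q$ of clauses. Then $R_{z'}(P)=R_z(P)\cup Q$ and $R_{z'}(Q)=R_z(Q)\cup P$, and nothing changes for the other classes. Let $T:=T(P,R_{z'}(P))$. We build $g_z(\tau,E)$ for all pairs that obey the conditions on states at $z$, except that $\tau|_P$ may be any node of $T$. By Lemma~\ref{lem:tree}(b) these pairs include all states at $z$, and their number is still at most $(1+4n/k)^k$.

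If $\tau|_P$ is an inner node of $T$ that reads the variable $x$, we set
\[
g_z(\tau,E):=g_z(\tau\cup\{x\mapsto0\},E)\lor g_z(\tau\cup\{x\mapsto1\},E).
\]
If $\tau|_P$ is a leaf, let $E'$ be $E$ without the clauses of $Q$ that $\tau|_P$ satisfies, and set $g_z(\tau,E):=g_{z'}(\tau,E')$.

To justify the last step, recall that the leaf $\tau|_P$ satisfies all of $Q$ or assigns all of $P$. In the first case, $E'\cap Q$ is empty. In the second, $E'\cap Q$ consists of the clauses of $E\cap Q$ whose literals on $P$ are exactly those falsified by $\tau$. This set is empty or is a maximal set of clauses of $Q$ with the same literals on $R_z(Q)\cup P$. So $(\tau,E')$ is a state at $z'$. Moreover, on assignments extending $\tau$, the subclause $C_z$ is true for $C\in E\setminus E'$ and is equivalent to $C_{z'}$ for $C\in E'$. So the gate computes the required function.

The two inputs of each $\lor$-gate force different values of $x$, so we have built a deterministic DNNF. Relabelings create no gates, and each of the $O(n)$ other nodes creates $O((1+4n/k)^k)$ gates and wires. This proves Theorem~\ref{thm:upper}(c).

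\section{Finishing the Proofs}

What is left is to choose the parameters in Lemmas~\ref{lem:encodethin} and~\ref{lem:encodelift}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c:=2^{33}c_0$, with $c_0$ from Theorem~\ref{thm:thin}. If $n<2^{13}r^4\log^3n$, the claimed bound is at most $1$, and a single unit clause will do. Otherwise let $\ell$ be the largest integer with $2^\ell\le n/(2^{12}r^4\log^3n)$. Then $1\le\ell\le\log n$ and $2^\ell>n/(2^{13}r^4\log^3n)$. The formula $F$ from Lemma~\ref{lem:encodethin} has size at most $n$ and obeys the width bounds.

Consider a DNNF of size $s$ that accepts only models of $F$ and at least an $\varepsilon$-fraction of them. Replace all literals of variables outside $X$ by the constant $1$. This gives a DNNF of the same size whose models over $X$ are the restrictions of the original models~\cite{Dar01}. By Lemma~\ref{lem:encodethin}, there are at least $\varepsilon2^{r\ell-1}$ of these. They form a $(64r^2\ell)^r$-thin set, since subsets of thin sets are thin. Theorem~\ref{thm:thin} now yields
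\[
s\ge\frac{\varepsilon}{2c_0r\ell}\left(\frac{2^\ell}{(64r^2\ell)^3}\right)^r
\ge\frac{\varepsilon}{2c_0r\ell}\left(\frac{n}{2^{31}r^{10}\log^6n}\right)^r .
\]
As $2c_0r\ell\le(4c_0\log n)^r$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nd}]
For $k<36$, take a single clause on $n$ variables. Its neighborhood diversity is $2$. An equivalent DNNF mentions every variable and so has size at least $n\ge(n/k)^{k/36}$.

For $k\ge36$, let $i$ be maximal with $36\cdot2^i\le k$. Let $\ell$ be the largest power of two with $8^\ell\le4n/k$. Since $k\le n/2$, we have $\ell\ge1$. The formula from Lemma~\ref{lem:encodelift} has neighborhood diversity at most $k$ and size at most $(k/4)8^\ell\le n$. By maximality, $2^i>k/72$ and $\ell>\frac16\log(4n/k)$, so it has $d>\frac k{72}\log(4n/k)$ variables. Covering its models takes at least $(9/8)^{d/81}$ balanced rectangles of models. By Theorem~\ref{thm:cover}, the size $s$ of an equivalent DNNF is $\Omega((9/8)^{d/81})$. Together with $s\ge2$, this gives $s\ge2^{\Omega(d)}\ge(n/k)^{\Omega(k)}$.
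\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Part (a) is Theorem~\ref{thm:lower} with $r=k+1$ together with Theorem~\ref{thm:upper}(a). The lower bound in part (b) follows from Theorem~\ref{thm:nd}, because neighborhood diversity bounds the other three parameters from above. For each of the four parameters, part (a) or part (c) of Theorem~\ref{thm:upper} gives the upper bound $O(kn(1+4n/k)^k)$. With $x:=n/k\ge2$ we have $kn=k^2x\le x^{2k+1}$ and $1+4x\le x^4$, so this is $x^{O(k)}$.
\end{proof}

\section{Consequences for Model Counting}

The constructions of Section~\ref{sct:upper} are effective. Given a tree decomposition of the quotient graph of width $k$, or a $k$-expression for the incidence graph, each wire can be found in time polynomial in the input, with an exponent independent of $k$. The probability that a deterministic DNNF accepts a uniformly random assignment is obtained by adding at $\lor$-gates and multiplying at $\land$-gates. So for fixed $k$, and with the decomposition given, models can be counted in time $O(n^{k+C})$ for an absolute constant $C$. For cliquewidth, this improves on the bound $n^{3k+O(1)}$ that follows from~\cite{STV14}.

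In the other direction, the trace of an exhaustive DPLL counter is a DNNF equivalent to its input~\cite{HD05}, and Mengel~\cite{Men16} used this to derive lower bounds on running time. Theorem~\ref{thm:lower} sharpens his conclusion. For fixed modular treewidth $k\ge2$, any counter whose runs yield equivalent DNNFs of size linear in the running time needs $n^{k+1-o(1)}$ steps in the worst case. By the last part of the theorem, the same exponent is needed for a DNNF that accepts no non-models and only has to cover a constant fraction of the models.

\section{Conclusion}

For every fixed $k\ge2$, the exponent of compilation into DNNF at modular treewidth $k$ is $k+1$, and requiring determinism does not change it. For modular pathwidth and cliquewidth, the exponent is $k$ up to an additive constant. For neighborhood diversity, it is linear in $k$.

We have not determined the additive constants for modular pathwidth and cliquewidth, nor the constant factor for neighborhood diversity. That factor is at most $1/2$, because a bipartite graph on $k$ vertices has pathwidth at most $\lfloor k/2\rfloor$ and Theorem~\ref{thm:upper}(b) applies. It would also be good to replace the random sets behind Theorem~\ref{thm:lower} by explicit ones while losing only polylogarithmic factors.

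\begin{thebibliography}{99}

\bibitem{ANRR16} M.~Abo Khamis, H.~Q. Ngo, C.~R\'e and A.~Rudra. Joins via geometric resolutions: Worst case and beyond. \emph{ACM Transactions on Database Systems}, 41(4), 2016.

\bibitem{BV23} C.~Berkholz and H.~Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. In \emph{ICALP}, 2023. arXiv:2209.14662.

\bibitem{BV25} C.~Berkholz and H.~Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438.

\bibitem{BCMS14} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.

\bibitem{BCMS15} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. On compiling CNFs into structured deterministic DNNFs. In \emph{SAT}, 2015.

\bibitem{BCMS16} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.

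\bibitem{Dar01} A.~Darwiche. Decomposable negation normal form. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{DM02} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research}, 17, 2002.

\bibitem{DKLMM15} H.~Dell, E.~J. Kim, M.~Lampis, V.~Mitsou and T.~M\"omke. Complexity and approximability of parameterized MAX-CSPs. In \emph{IPEC}, 2015. arXiv:1511.05546.

\bibitem{GS12} S.~B. Gashkov and I.~S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. \emph{Sbornik: Mathematics}, 203(10), 2012.

\bibitem{HD05} J.~Huang and A.~Darwiche. DPLL with a trace: From SAT to knowledge compilation. In \emph{IJCAI}, 2005.

\bibitem{Juk15} S.~Jukna. Lower bounds for tropical circuits and dynamic programs. \emph{Theory of Computing Systems}, 57(1), 2015. arXiv:1406.3065.

\bibitem{Kin92} N.~G. Kinnersley. The vertex separation number of a graph equals its path-width. \emph{Information Processing Letters}, 42(6), 1992.

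\bibitem{Lam12} M.~Lampis. Algorithmic meta-theorems for restrictions of treewidth. \emph{Algorithmica}, 64(1), 2012.

\bibitem{MSS15} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics}, 182(1), 2015.

\bibitem{Men16} S.~Mengel. Parameterized compilation lower bounds for restricted CNF-formulas. In \emph{SAT}, 2016. arXiv:1604.06715.

\bibitem{PSS16} D.~Paulusma, F.~Slivovsky and S.~Szeider. Model counting for CNF formulas of bounded modular treewidth. \emph{Algorithmica}, 76(1), 2016.

\bibitem{Raz14} I.~Razgon. No small nondeterministic read-once branching programs for CNFs of bounded treewidth. In \emph{IPEC}, 2014.

\bibitem{STV14} S.~H. S{\ae}ther, J.~A. Telle and M.~Vatshelle. Solving MaxSAT and \#SAT on structured CNF formulas. In \emph{SAT}, 2014. arXiv:1402.6485.

\bibitem{SV26} A.~T. Schoell and H.~Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474.

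\bibitem{SS13} F.~Slivovsky and S.~Szeider. Model counting for formulas of bounded clique-width. In \emph{ISAAC}, 2013. arXiv:1409.8464.

\end{thebibliography}

\appendix

\section{DNNFs and thin sets}\label{app:thin}

We prove Theorem~\ref{thm:thin} by the method of~\cite{GS12,Juk15}. Let $X$ be the set of the $d$ variables. For a gate $v$, let $\var(v)$ be the set of variables mentioned in its subcircuit.

We first normalize the circuit. By splitting large gates and bypassing unary ones, we make every inner gate binary. By inserting conjunctions with subcircuits $x\lor\neg x$, we make the two inputs of each $\lor$-gate mention the same variables and make the output mention all of $X$. The resulting DNNF has $O(ds)$ gates.

For a gate $v$, let $U_v$ be the set of assignments to $\var(v)$ that satisfy $v$, and let
\[
V_v:=\{b\in\{0,1\}^{X\setminus\var(v)}\mid U_v\times\{b\}\subseteq M\}.
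\]
Then $U_v\times V_v$ is a rectangle in $M$. Call $v$ \emph{heavy} if $|U_v|>K$. By thinness, every heavy gate has $|V_v|\le K$. Literals and constants are not heavy. If the output is not heavy, then $|M|\le K$ and we are done. So assume that it is.

Suppose that $a\in U_v\times V_v$ and that $w$ is an input of $v$ satisfied by $a$. Then $a\in U_w\times V_w$. For an $\lor$-gate this holds because $\var(w)=\var(v)$ and $U_w\subseteq U_v$. For an $\land$-gate with second input $w'$ it holds because $U_v=U_w\times U_{w'}$ and $a$ satisfies $w'$.

Now let $a\in M$. At the output gate $v$ we have $a\in U_v\times V_v$. Starting there, move to a heavy input satisfied by $a$ for as long as there is one. We stop at a heavy gate $v$ with $a\in U_v\times V_v$ such that no input of $v$ satisfied by $a$ is heavy.

If $v$ is an $\land$-gate, then $a$ satisfies both inputs, so neither is heavy and $|U_v|\le K^2$. Thus $a$ lies in the set $U_v\times V_v$, which has at most $K^3$ elements. If $v$ is an $\lor$-gate, then $a$ satisfies some input $w$, which is not heavy. Thus $a$ lies in the set $U_w\times V_v$, which has at most $K^2$ elements.

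So $M$ is covered by sets of size at most $K^3$, with at most two sets for each of the $O(ds)$ gates. This proves Theorem~\ref{thm:thin}.

\end{document}
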